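\documentclass[11pt,a4paper]{article}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ms}[1]{\{\!\{#1\}\!\}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}

\title{The asymptotically most powerful symmetric test\\ based on overlapping sample spacings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study goodness of fit tests that depend in an arbitrary way on the unordered overlapping $m$-spacings, for any fixed $m$. Under local alternatives at distance $n^{-1/4}$, the likelihood ratio of the unordered spacings is shown to be locally asymptotically normal, with Gini's mean squared difference as central sequence. Hence the Gini (or Greenwood) test, so far known to be optimal among sum statistics and second order U-statistics, is asymptotically most powerful among all symmetric tests. Every other optimal test is asymptotically equivalent to it. As a by-product, we obtain the local power of U-statistics of any order under a second moment condition and without smoothness of the kernel.
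\end{abstract}

\section{Introduction}
A goodness of fit test decides whether a sample is compatible with a hypothesized distribution. Suppose that $X_1,\ldots,X_{n-1}$ are independent and identically distributed (iid). If the hypothesized distribution is continuous and fully specified, a transformation of the data reduces the null hypothesis to
\[
H_0:\ X_1\text{ is uniformly distributed on }[0,1].
\]
Write $0=X_{0:n}\le X_{1:n}\le\cdots\le X_{n-1:n}\le X_{n:n}=1$ for the ordered sample with the end points added. Fix $m\ge1$ and put $N=n-m+1$. The overlapping $m$-spacings are
\[
D_j=D^{(m)}_{j,n}=X_{j+m-1:n}-X_{j-1:n},\qquad 1\le j\le N .
\]
We call a statistic, or a possibly randomized test, \emph{symmetric} if it is a measurable function of the unordered collection of $D_1,\ldots,D_N$. The function may depend on $n$ in any way. Examples are the U-statistics
\begin{equation}\label{ustat}
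W_{m,n}(h)=\binom Nk^{-1}\sum_{j_1<\cdots<j_k}h(nD_{j_1},\ldots,nD_{j_k})
\end{equation}
with a symmetric kernel $h$ of order $k$. The case $k=1$ gives the sum statistics, among them the Greenwood statistic, $h(x)=x^2$. The kernel $h(x,y)=(x-y)^2$ gives Gini's mean squared difference $G_{m,n}(2)$.

Such tests are compared under local alternatives with densities
\begin{equation}\label{alt}
f_n=1+n^{-1/4}l_n,\qquad \int_0^1l_n=0,\qquad \int_0^1l_n^2\to\tau\in[0,\infty).
\end{equation}
We assume throughout that $|l_n(x)-l_n(y)|\le C_0|x-y|^\gamma$ for some fixed $C_0$ and $\gamma\in(1/2,1]$. This covers the alternatives of \citet{SM}, for which $\gamma=1$.

\citet{SR} proved that the Greenwood test is the most efficient one among sum statistics of simple spacings ($m=1$). \citet{Cr} and \citet{KR} did the same for every fixed $m$. Sum statistics with growing $m$ were treated by \citet{Ha} and, more recently, by \citet{Mi}. \citet{TJ} enlarged the class of competitors to second order U-statistics of simple spacings. \citet{SM} considered second order U-statistics of overlapping $m$-spacings, with twice differentiable kernels having a finite third moment, and found $G_{m,n}(2)$ to be optimal in this class. Each of these optimality results maximizes an efficacy over statistics of a prescribed form.

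Less is known about general symmetric tests. For $m=1$ they were studied by \citet{We}, and \citet{Ch} and \citet{Lo} showed that they have no power at distance $n^{-1/2}$. The latter proofs average the likelihood ratio over permutations, which requires the spacings to be exchangeable under $H_0$. \citet[Section 6.1]{Lo} points out that this method breaks down already for overlapping $2$-spacings. For independent observations, \citet{HN} compare the law of the unordered data with that of an iid sample. We know of no bound on the power of all symmetric tests when $m\ge2$.

It is therefore natural to ask whether some other use of the unordered $m$-spacings can beat the Gini test. We show that none can. Put
\begin{equation}\label{gini}
G_n^*=\frac{\sqrt n\,\{G_{m,n}(2)-2m\}}{\sqrt{8m(m+1)(2m+1)/3}},\qquad
\Delta_m=\sqrt{\frac{3m(m+1)}{2(2m+1)}} ,
\end{equation}
and let $\Lambda_n$ be the likelihood ratio of the unordered $m$-spacings, under (\ref{alt}) against $H_0$. Our main result is the expansion
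\[
\log\Lambda_n=\tau\Delta_mG_n^*-\tfrac12\tau^2\Delta_m^2+o_p(1).
\]

Section 2 contains the null distribution theory. Section 3 identifies changes of the underlying law that the unordered spacings cannot detect. In Section 4 we prove the expansion, and in Section 5 we deduce the optimality of the Gini test. Throughout, $C$ denotes a constant that does not depend on $n$, and $n$ is taken sufficiently large.

\section{Asymptotic null distribution}
Let $P_0$ be the law of iid standard exponential variables $Z_1,\ldots,Z_n$. Put $S_j=Z_1+\cdots+Z_j$, $S_0=0$, $\bar Z=S_n/n$ and $\zeta_j=S_{j+m-1}-S_{j-1}$. Under $H_0$ we may take $nD_j=\zeta_j/\bar Z$.

By a \emph{local sum} we mean a variable $n^{-1/2}\sum_ju_j(Z_j,\ldots,Z_{j+r})$, where $r$ is fixed and the functions $u_j$ are centred, square integrable and periodic in $j$. Boundedly many end terms are ignored. By the central limit theorem for stationary finitely dependent sequences with finite variance \citep{Di}, finitely many local sums are jointly asymptotically normal under $P_0$, and their covariances converge to those of the limit.

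The variables
\[
e_{ii}=\tfrac12(Z_i^2-4Z_i+2),\qquad e_{ij}=(Z_i-1)(Z_j-1)\quad(i<j)
\]
are orthonormal, and they are orthogonal to all affine functions of the $Z_i$. Expanding the square gives
\begin{equation}\label{lag}
\sum_{1\le i\le j\le r}e_{ij}=H_r(S_r),\qquad H_r(s)=\tfrac12\{(s-r)^2-2s+r\}.
\end{equation}
An array $c=(c_{ij})$, indexed by integers $i\le j$, has period $B$ if $c_{i+B,j+B}=c_{ij}$. For such arrays set
\[
\langle c,c'\rangle=\frac1B\sum_{i=1}^B\sum_{j\ge i}c_{ij}c'_{ij},\qquad
T_n(c)=n^{-1/2}\sum_{1\le i\le j\le n}c_{ij}e_{ij}.
\]
The inner product does not depend on the common period used. If the arrays vanish for large $j-i$, then $T_n(c)$ and $T_n(c')$ are local sums with limiting covariance $\langle c,c'\rangle$. A special role is played by the array
\begin{equation}\label{g}
g_{ij}=\frac{3(m-j+i)_+}{2m+1},\quad\text{for which}\quad\|g\|=\Delta_m,\quad
\sum_{1\le i\le j\le m}g_{ij}=\frac{m(m+1)}2 .
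\end{equation}

For U-statistics we need only the following assumption.
\begin{itemize}
\item[\textbf{A1.}] $\E h^2(\zeta_{j_1},\ldots,\zeta_{j_k})<\infty$ for all $j_1<\cdots<j_k$.
\end{itemize}
With $\zeta'_1,\ldots,\zeta'_k$ independent copies of $\zeta_1$, put $h_0=\E h(\zeta'_1,\ldots,\zeta'_k)$, $h_1(x)=\E h(x,\zeta'_2,\ldots,\zeta'_k)-h_0$, $\beta=\cov(h_1(\zeta_1),\zeta_1)$, and
\[
\sigma_h^2=k^2\Big\{\sum_{j=1}^{2m-1}\cov(h_1(\zeta_m),h_1(\zeta_j))-\beta^2\Big\},\qquad
\mu_h=\frac k2\cov\big(h_1(\zeta_1),(\zeta_1-m-1)^2\big).
\]

\begin{thm}\label{thm1}
Under $H_0$, we have $\Delta_mG_n^*=T_n(g)+o_p(1)$. If \textbf{A1} holds, then $(\sqrt n\{W_{m,n}(h)-h_0\},G_n^*)$ converges in law to a centred normal vector with variances $\sigma_h^2$ and $1$ and covariance $\mu_h/\Delta_m$.
\end{thm}
\begin{proof}
Any $M\le2n/3$ of the variables $Z_i/\bar Z$ have joint density
\[
\frac{(n-1)!}{(n-1-M)!\,n^M}\,(1-s/n)_+^{\,n-1-M},
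\]
where $s$ is the sum of the arguments. Its ratio to $e^{-s}$ is largest at $s=M+1$, and is bounded by Stirling's formula. Hence the second moment of a function of these variables is at most $C$ times that of the same function of the $Z_i$.

Let $\tilde h=h-h_0-\sum_ih_1(x_i)$. Divide $\{1,\ldots,N\}$ into $2k$ nearly equal intervals, and group the tuples in (\ref{ustat}) by the intervals containing their entries. Each group involves at most $2n/3$ simple spacings. So, in bounding the second moment of the sum of $\tilde h$ over a group, we may replace $nD_j$ by $\zeta_j$.

Given two tuples, link any two of their $2k$ entries that differ by less than $m$. If there are at least $2k-1$ connected components, then one tuple has at least $k-1$ isolated entries. Integrating these out shows that the product of the two terms has mean zero. Only $O(n^{2k-2})$ pairs of tuples remain. Therefore
\[
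\sqrt n\{W_{m,n}(h)-h_0\}=\frac{k\sqrt n}N\sum_jh_1(\zeta_j/\bar Z)+o_p(1).
\]

Let $u$ be a smooth compactly supported function minus its mean. Taylor's formula and the identity $\E\zeta_1u'(\zeta_1)=\cov(u(\zeta_1),\zeta_1)$ give
\[
n^{-1/2}\sum_ju(\zeta_j/\bar Z)=n^{-1/2}\sum_j\{u(\zeta_j)-\cov(u(\zeta_1),\zeta_1)(Z_j-1)\}+o_p(1).
\]
For any centred $u$, both normalized sums have second moment at most $C\E u^2(\zeta_1)$; on the left, split the sum into two halves and use the density bound. The expansion thus extends to $u=h_1$ by approximation, and
\begin{equation}\label{lin}
\sqrt n\{W_{m,n}(h)-h_0\}=kn^{-1/2}\sum_j\{h_1(\zeta_j)-\beta(Z_j-1)\}+o_p(1).
\end{equation}
This is a local sum with limiting variance $\sigma_h^2$.

For Gini's kernel, $h_0=\beta=2m$ and $h_1(x)=(x-m)^2-m$. Up to $o_p(1)$, the right side of (\ref{lin}) is then $4n^{-1/2}\sum_jH_m(\zeta_j)$, which by (\ref{lag}) is $\frac43(2m+1)T_n(g)$. This proves the first assertion.

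Finally, let $1\le i\le j\le m$. Since $(Z_1,\ldots,Z_m)/\zeta_1$ is independent of $\zeta_1$, $\E(e_{ij}\mid\zeta_1)$ is a polynomial of degree at most two. It is orthogonal to $1$ and $\zeta_1$, and has inner product $1$ with $H_m(\zeta_1)$. Hence it equals $2H_m(\zeta_1)/\{m(m+1)\}$. All other $e_{ij}$ are uncorrelated with $h_1(\zeta_1)$. By (\ref{g}), the limiting covariance of (\ref{lin}) with $T_n(g)$ is $k\E h_1(\zeta_1)H_m(\zeta_1)=\mu_h$.
\end{proof}

\section{Information in the unordered spacings}
In this section $Z=(Z_1,\ldots,Z_n)$ may have laws other than $P_0$. We write $\ms{x_i}$ for the multiset (unordered collection) of the $x_i$. Total variation distance, Kullback--Leibler divergence and mutual information are denoted by $\TV$, $\KL$ and $I$. We use freely the chain rule, convexity, the data processing inequality and the bounds $2\TV^2\le\KL\le\log(1+\chi^2)$.

Let $\mathcal C_n$ be the class of measurable functions $\phi:\mathbb R^n\to[0,1]$ that depend on $Z$ only through $Z_1,\ldots,Z_{m-1}$ and the $m$ multisets $\ms{\zeta_j:j\equiv r\bmod m}$. If $r$ is the remainder of $n$ modulo $m$, then $S_n=S_r+\zeta_{r+1}+\zeta_{r+1+m}+\cdots+\zeta_N$. Thus every symmetric test, evaluated at $D_j=\zeta_j/S_n$, belongs to $\mathcal C_n$. For laws $P,Q$ of $Z$, put
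\[
d_n(P,Q)=\sup_{\phi\in\mathcal C_n}|\E_P\phi-\E_Q\phi| .
\]

We will add a very small noise to the spacings. Let $\delta=n^{-3}$, and let $U_1,U_2,\ldots$ be iid uniform on $[0,1]$, independent of everything else. Define $\tilde Z$ by keeping $Z_1,\ldots,Z_{m-1}$ fixed and replacing each $\zeta_j$ by $\zeta_j+\delta U_j$. Every $S_j$ increases by an amount in $[0,n\delta]$. So $\tilde Z-Z$ is independent of $Z$ and has $\ell^1$ norm at most $1/n$. Suppose that the law of $Z$ is a product of densities $q$, over single coordinates or blocks, each satisfying $\int|q(z+y)-q(z)|\,dz\le C|y|_1$. Then
\begin{equation}\label{jit}
|\E\phi(\tilde Z)-\E\phi(Z)|\le C/n,\qquad\phi\in\mathcal C_n .
\end{equation}

The first lemma says that shuffled, nearly identically distributed variables behave like an iid sample, even if some information about their order is available. Without side information, such comparisons are the subject of \citet{HN}. The proofs of the first two lemmas use the sequential chi-squared bounds familiar from \citet{DHT}, who applied them to sums of random permutations.

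\begin{lemma}\label{shuffle}
Let $\xi_1,\ldots,\xi_J$ be independent, with densities satisfying $\chi^2(q_i\|q_j)\le\eta^2$ for all $i,j$. Let $\xi_1^*,\ldots,\xi_J^*$ be iid with density $\bar q=J^{-1}\sum q_i$. Let $t=(t_1,\ldots,t_J)$ consist of iid absolutely continuous vectors, and let $Y$ be a random element such that $(t,Y)$ is independent of $(\xi,\xi^*)$. Then the total variation distance between the laws of $(\ms{(\xi_i,t_i)},Y)$ and $(\ms{(\xi^*_i,t_i)},Y)$ is at most
\[
\eta\,\{2I(t;Y)+1+\log J\}^{1/2}.
\]
\end{lemma}
\begin{proof}
Let $\sigma$ be the permutation that sorts the $t_i$ lexicographically, $t^\circ$ the sorted list, and $Y'=(t^\circ,Y)$. Then $\sigma$ is uniform and independent of $t^\circ$, so $I(\sigma;Y')\le I(t;Y)$. The two objects in the lemma are the same function of $((\xi_{\sigma(j)})_j,Y')$ and of $((\xi^*_{\sigma(j)})_j,Y')$. The $\xi^*_{\sigma(j)}$ are iid with density $\bar q$ and independent of $Y'$.

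Let $p_j$ be the conditional law of $\sigma(j)$ given $Y'$ and $\sigma(1),\ldots,\sigma(j-1)$. Let $u_j$ be the uniform law on the $J-j+1$ unused indices. Then $\sum_j\E\KL(p_j\|u_j)=I(\sigma;Y')$. Apply the chain rule to the divergence between the two sorted sequences, each taken jointly with $Y'$. In its $j$th term, condition also on $\sigma(1),\ldots,\sigma(j-1)$, which by convexity can only increase that term. The divergence is therefore at most
\[
\sum_j\E\,\chi^2\Big(\sum_ip_j(i)q_i\,\Big\|\,\bar q\Big)=\sum_j\E\Big\|\sum_ip_j(i)v_i\Big\|^2,
\]
where $v_i=q_i/\bar q-1$ and the norm is that of $L^2(\bar q)$. We have $\sum v_i=0$ and, by convexity, $\|v_i\|\le\eta$. Pinsker's inequality and the variance formula for sampling without replacement give
\[
\Big\|\sum_i(p_j-u_j)(i)v_i\Big\|^2\le2\eta^2\KL(p_j\|u_j),\qquad
\E\Big\|\sum_iu_j(i)v_i\Big\|^2\le\frac{\eta^2}{J-j+1}.
\]
Thus the divergence is at most $4\eta^2I(t;Y)+2\eta^2(1+\log J)$, and the lemma follows.
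\end{proof}

Consecutive disjoint $m$-spacings add up to the distance between their outer end points. The next lemma shows that this constraint reveals little when nine such spacings are observed only as multisets.

\begin{lemma}\label{absorb}
Let $J\le n$, and let $V_{k,i}$, $0\le k\le8$, $1\le i\le J$, be independent. Suppose that, for each $k$, the $V_{k,i}$ have a common density that is bounded by $C_1$ and vanishes outside $[-C_1,C_1]$. Put
\[
V_{9,i}=V_{0,i}-V_{1,i}-\cdots-V_{8,i}+\delta U_i,\qquad
\mathcal A=\big(\ms{V_{1,i}},\ldots,\ms{V_{9,i}}\big).
\]
Then $I(V_0;\mathcal A)\le Cn^{1/3}$, where $V_0=(V_{0,i})_i$ and $C$ depends only on $C_1$.
\end{lemma}
\begin{proof}
Let $V=(V_{k,i})_{k\le8,\,i\le J}$. Take independent uniform permutations $\pi_0,\ldots,\pi_8$, and set
\[
Y_j=V_{0,\pi_0(j)}-\sum_{k=1}^8V_{k,\pi_k(j)}+\delta U_j .
\]
Replacing $\ms{V_{9,i}}$ by $\ms{Y_j}$ does not change the law of $(V_0,\mathcal A)$. Since $V_0$ is independent of the other eight lists, $I(V_0;\mathcal A)\le I(V;(Y_j)_j)$.

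Let $\mu$ be the density of $Y_j$. Let $\hat\mu_j$ be its conditional density given $V$ and all $\pi_k(i)$ and $U_i$ with $i<j$. By the chain rule and Jensen's inequality,
\[
I(V;(Y_j)_j)\le\sum_j\E\KL(\hat\mu_j\|\mu)\le\sum_j\log\int_{\{\mu>0\}}\frac{\E\hat\mu_j(y)^2}{\mu(y)}\,dy .
\]
Put $r=J-j+1$. The unused values form nine independent iid samples of size $r$. The density $\hat\mu_j$ is an average over the $r^9$ ways of choosing one value from each sample. Expand its square according to the set $E\subset\{0,\ldots,8\}$ of samples in which the two choices agree. This gives
\[
\E\hat\mu_j(y)^2\le\sum_Er^{-|E|}\,\E\mu_E(y)^2,
\]
where $\mu_E$ is the conditional density of $V_{9,1}$ given $(V_{k,1})_{k\in E}$. Here $\E\mu_E=\mu$ and $\mu_\emptyset=\mu$. Also $\mu_E\le C_1$ if $|E|<9$, and $\mu_E\le\delta^{-1}$ if $|E|=9$. As $\mu$ has bounded support,
\begin{align*}
I(V_0;\mathcal A)&\le\sum_{r=1}^J\log\Big(1+\frac Cr+\frac{Cn^3}{r^9}\Big)\\
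&\le C\log n+\int_0^\infty\log\Big(1+\frac{Cn^3}{x^9}\Big)dx\le Cn^{1/3}.\qedhere
\end{align*}
\end{proof}

We now show that the unordered spacings see only two moments of a slowly varying scale perturbation. Put $\varepsilon=n^{-1/4}$, $\kappa=10m$ and $n'=\lfloor n/\kappa\rfloor$. Divide the first $\kappa n'$ coordinates into $n'$ consecutive \emph{cells} of size $\kappa$. For $\theta=(\theta_1,\ldots,\theta_{n'})$, let $P_\theta$ be the law of independent exponential variables with mean $1+\theta_i$ in cell $i$, and mean $1$ in the leftover coordinates. Write $\av$ for the average over cells, and put $\varrho(\theta)=(n')^{-1}\sum_i|\theta_{i+1}-\theta_i|$.

\begin{lemma}\label{invar}
Fix $A>0$. Uniformly over $\theta,\theta'\in[-A\varepsilon,A\varepsilon]^{n'}$, we have $d_n(P_\theta,P_{\theta'})\le C\Gamma+o(1)$, where $C$ depends only on $m$ and $A$, and
\[
\Gamma=\sqrt n\,\big\{|\av\theta-\av\theta'|+|\av(\theta^2)-\av(\theta'^2)|+\varepsilon\varrho(\theta)+\varepsilon\varrho(\theta')\big\}.
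\]
\end{lemma}
\begin{proof}
\emph{Step 1: splitting the cells.} We use the splitting device of \citet{Nu}. For $1\le r\le m$, let $v_r,v'_r,w_{1,r},\ldots,w_{8,r}$ be iid uniform on $[0,1/18]$. Let $\nu$ be the density of a cell whose partial sums are
\[
S_{km+r}=km+r+v_r+w_{1,r}+\cdots+w_{k,r}\quad(0\le k\le8),\qquad S_{9m+r}=9m+r+v'_r .
\]
It is bounded and supported in $[1/2,3/2]^\kappa$. Let $p_x$ be the density of $\kappa$ iid exponential variables with mean $1+x$. Choose $\rho\in(0,1/2)$ with $2\rho\nu\le p_x$ for all $|x|\le1/2$, and write
\[
p_x=\rho\nu+(1-\rho)\psi_x .
\]
To generate $P_\theta$, label the cells independently as \emph{good} with probability $\rho$, and as \emph{bad} otherwise. A good cell has density $\nu$, and a bad cell $i$ has density $\psi_{\theta_i}$. We use the same labels for $\theta$ and $\theta'$.

A \emph{run of length} $\ell\ge0$ consists of $\ell$ bad cells lying between two successive good cells. For a suitable $\ell_n=O(\log n)$, with probability $1-o(1)$ no more than $\ell_n$ consecutive cells are bad. We restrict attention to such labels.

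\emph{Step 2: the law of a run.} Let $\psi_-=\psi_{-A\varepsilon}$. For a function $u$ of $\ell$ cells, put $\|u\|_*^2=\int u^2/\psi_-^{\otimes\ell}$. This norm is multiplicative on tensor products. We have $\psi_-\ge p_{-A\varepsilon}/2$, and $p_x\ge(1-C\varepsilon)p_{-A\varepsilon}$ for $|x|\le A\varepsilon$. Together with Taylor's formula for $p_x$, this gives, for such $x$,
\[
\psi_x\ge(1-C\varepsilon)\psi_-,\qquad
\|\psi_x-\psi_0-x\psi^{(1)}-x^2\psi^{(2)}\|_*\le C\varepsilon^3,
\]
where $\|\psi^{(1)}\|_*,\|\psi^{(2)}\|_*\le C$ and $\|\psi_0\|_*\le1+C\varepsilon$.

Fix $1\le\ell\le\ell_n$. A run occupying cells $i+1,\ldots,i+\ell$ has density $q_i=\psi_{\theta_{i+1}}\otimes\cdots\otimes\psi_{\theta_{i+\ell}}$. Since $\ell_n\varepsilon\to0$, we get $q_i\ge\frac12\psi_-^{\otimes\ell}$ and
\begin{equation}\label{exp}
\Big\|q_i-\psi_0^{\otimes\ell}-\sum_{k\le\ell}\theta_{i+k}a_k-\sum_{k\le k'\le\ell}\theta_{i+k}\theta_{i+k'}a_{kk'}\Big\|_*\le C\ell^3\varepsilon^3 .
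\end{equation}
The functions $a_k,a_{kk'}$ do not depend on $i$ or $\theta$, and have norm at most $C$. In particular, $\|q_i-\psi_0^{\otimes\ell}\|_*\le C\ell\varepsilon$ and $\chi^2(q_i\|q_j)\le C\ell^2\varepsilon^2$.

\emph{Step 3: shuffling the runs.} Condition on the labels. By (\ref{jit}), it suffices to consider $\phi(\tilde Z)$ with $\phi\in\mathcal C_n$. Give the density $\psi_0$ to all bad cells before the first good cell and after the last one. This costs $O(\varepsilon\ell_n)$ in total variation.

For each run, let $\xi$ be the vector of its coordinates. Let its \emph{tag} $t$ consist of $(v'_r)_r$ from the good cell on its left and $(v_r)_r$ from the good cell on its right. The tags are iid. The $m$-spacings with both end points among the points $S_1,\ldots,S_\kappa$ of one good cell are
\begin{equation}\label{inner}
m+w_{k,r}\quad(1\le k\le8),\qquad m+v'_r-v_r-\sum_{k=1}^8w_{k,r},
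\end{equation}
and their residue class is determined by $r$. Every other $m$-spacing, with its residue class, is determined either by $(\xi,t)$ for a single run or by the \emph{end data}. The end data are the coordinates before the first and after the last good cell, together with $(v_r)_r$ of the first and $(v'_r)_r$ of the last good cell. They also determine $Z_1,\ldots,Z_{m-1}$.

For each $r$, let $\mathcal A_r$ be the nine multisets of Lemma \ref{absorb}, formed over the good cells from $V_0=v'_r-v_r$, $V_k=w_{k,r}$, and the noise attached to the last spacing in (\ref{inner}). Put $\mathcal A=(\mathcal A_r)_{r\le m}$. After the remaining noise is integrated out, $\phi(\tilde Z)$ is a $[0,1]$-valued function of $\mathcal A$, the end data, and the multisets $\ms{(\xi,t)}$ of the runs of each length. Let $\mathbf v$ list all $v_r$ and $v'_r$ in their original order. Different values of $r$ are independent, so Lemma \ref{absorb} gives $I(\mathbf v;\mathcal A)\le Cn^{1/3}$.

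For $\ell=1,\ldots,\ell_n$ in turn, apply Lemma \ref{shuffle} to the $J_\ell$ runs of length $\ell$. Let $Y$ consist of $\mathcal A$, the end data, and the contents and tags of all other runs. Then $I(t;Y)\le I(\mathbf v;\mathcal A)$. We may therefore make these runs iid with their average density $\bar q_\ell$, at a total cost $O(\ell_n^2\varepsilon n^{1/6})=o(1)$.

Do the same for $\theta'$, obtaining $\bar q'_\ell$. The two resulting models differ only in these densities, and $\bar q'_\ell\ge\frac12\psi_-^{\otimes\ell}$. Averaging over the labels, we obtain
\begin{equation}\label{dn}
d_n(P_\theta,P_{\theta'})\le\Big(\sum_{\ell=1}^{\ell_n}\E J_\ell\|\bar q_\ell-\bar q'_\ell\|_*^2\Big)^{1/2}+o(1),
\end{equation}
where terms with $J_\ell=0$ are read as zero.

\emph{Step 4: comparing the averages.} Fix $\ell$. For $1\le i\le n'-\ell-1$, let $u_i=q_i-q'_i$, where $q'_i$ corresponds to $\theta'$, and let $\bar u$ be the average of the $u_i$. The average of $\theta_{i+k}$ over these $i$ is $\av\theta+O(\ell\varepsilon/n)$. That of $\theta_{i+k}\theta_{i+k'}$ is $\av(\theta^2)+O(\ell\varepsilon\varrho(\theta)+\ell\varepsilon^2/n)$. Thus (\ref{exp}) yields
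\[
\|u_i\|_*\le C\ell\varepsilon,\qquad\|\bar u\|_*\le C\ell^3(n^{-1/2}\Gamma+\varepsilon^3).
\]
Let $I_i$ indicate that cells $i+1,\ldots,i+\ell$ form a run. Then $\E I_i=\rho^2(1-\rho)^\ell$, $J_\ell=\sum I_i$, and
\[
\bar q_\ell-\bar q'_\ell=\bar u+\Xi/J_\ell,\qquad
\Xi=\sum_iI_i(u_i-\bar u)=\sum_i(I_i-\E I_i)(u_i-\bar u).
\]
The indicators $I_i,I_j$ are independent if $|i-j|>\ell+1$. Hence $\var J_\ell\le C\ell\,\E J_\ell$ and $\E\|\Xi\|_*^2\le C\ell^3\varepsilon^2\E J_\ell$. Also $\|\Xi\|_*\le C\ell\varepsilon J_\ell$. By Chebyshev's inequality,
\[
\E\frac{\|\Xi\|_*^2}{J_\ell}\le\frac{2\E\|\Xi\|_*^2}{\E J_\ell}+C\ell^2\varepsilon^2(\E J_\ell)\,P\big(J_\ell<\tfrac12\E J_\ell\big)\le C\ell^3\varepsilon^2 .
\]
The sum in (\ref{dn}) is therefore at most
\[
C\sum_{\ell\ge1}(1-\rho)^\ell\ell^6(\Gamma^2+n\varepsilon^6)+C\ell_n^4\varepsilon^2\le C\Gamma^2+o(1).\qedhere
\]
\end{proof}

We next find contiguous perturbations of $P_0$ that the unordered spacings cannot see at all. Say that laws $Q_n\ll P_0$ have \emph{score} $T_n$, a local sum, if under $P_0$
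\[
\log(dQ_n/dP_0)=T_n-\tfrac12\var T_n+o_p(1).
\]
Suppose that consecutive blocks of a fixed size are iid under $Q_n$, and the leftover coordinates have the null law. Suppose also that the likelihood ratio of one block is $1+n^{-1/2}s+o(n^{-1/2})$ in $L^2(P_0)$. Then the usual expansion of the logarithm \citep[Theorem 7.2]{vdV} shows that the score is $n^{-1/2}$ times the sum of $s$ over the blocks.

For $a<b$, let $\omega^{ab}$ be the array equal to $1$ at $(a,b)$ and $(a+1,b+1)$, to $-1$ at $(a+1,b)$ and $(a,b+1)$, and to $0$ elsewhere. Let $\mathcal N_B$ be the linear span of the periodic arrays $\sum_{k\in\mathbb Z}\omega^{a+kB,\,b+kB}$ with $a<b$ and $b-a\ne m$.

\begin{lemma}\label{invis}
For every $c\in\mathcal N_B$ and $\eta>0$, there are laws $R_n$ with a score $T'_n$ such that
\[
\lim_n\var\{T'_n-T_n(c)\}\le\eta^2\qquad\text{and}\qquad d_n(R_n,P_0)\to0 .
\]
\end{lemma}
\begin{proof}
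\emph{Step 1: construction of $R_n$.} Let $B'$ be a multiple of $mB$. Delete from $c$ the terms $\omega^{ab}$ for which $[a-10m,b+m]$ is not contained in any interval $[kB',(k+1)B']$. Boundedly many terms are deleted per period, so $c$ changes by $O(B'^{-1/2})$ in norm. Fix $B'$ so that this is less than $\eta/2$. Up to end terms, what remains of $T_n(c)$ is $n^{-1/2}$ times the sum of a function $s$ over blocks of size $B'$. Here $s$ is a linear combination of the functions
\[
s_{ab}=e_{ab}-e_{a+1,b}-e_{a,b+1}+e_{a+1,b+1},\qquad10m\le a<b\le B'-m,\quad b\ne a+m .
\]

Use $S_1,\ldots,S_{B'}$ as coordinates in a block. The null density is $p=\exp(-S_{B'})$ on the open cone $\Omega$ where all $Z_i>0$. Since $\partial/\partial S_a=\partial/\partial Z_a-\partial/\partial Z_{a+1}$, direct calculation gives
\[
\frac1p\,\frac{\partial^2(Z_aZ_{a+1}Z_bZ_{b+1}\,p)}{\partial S_a\,\partial S_b}=
\begin{cases}s_{ab},&b\ge a+2,\\2s_{ab},&b=a+1.\end{cases}
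\]
Multiply the function being differentiated by $\prod_i\chi(k^{-1}\log Z_i)$, where $\chi\in C_c^\infty(\mathbb R)$ equals $1$ near $0$. The left side then stays bounded by $CS_{B'}^2$, and converges pointwise to the right side as $k\to\infty$. So $s_{ab}$ is an $L^2(p)$ limit of functions $p^{-1}\partial^2\Psi/\partial S_a\partial S_b$ with $\Psi\in C_c^\infty(\Omega)$.

For given $a,b$, pass to the linear coordinates
\[
x=S_{a+m}-S_a,\quad t=S_{a+m}-S_{a-m},\quad w_k=S_{a-km}-S_{a-(k+1)m}\quad(1\le k\le8),
\]
and $y=(S_j:j\notin\{a,a-m,\ldots,a-9m\})$. Then $\partial/\partial S_a=-\partial/\partial x$. Because $b>a$ and $b\ne a+m$, moving $S_b$ changes only the coordinate $y_b$ of $y$. Call a function a \emph{checkerboard} if it has the form
\[
u=\sgn(x-x^\circ)\sgn(y_b-y_b^\circ)\,1_E/|E| ,
\]
where $E\subset\Omega$ is a compact box in these coordinates, $|E|$ is its volume, and $x^\circ,y_b^\circ$ are the midpoints of the corresponding sides.

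Approximate $\Psi$ by the step function that takes its corner values on a cubic grid. The mixed difference quotient of this step function in $(x,y_b)$, with step equal to the mesh, is a finite linear combination of checkerboards. As the mesh tends to zero, it converges uniformly to $\partial^2\Psi/\partial x\partial y_b$, with supports in a fixed compact subset of $\Omega$. Consequently there are checkerboards $u_1,\ldots,u_M$, each with its own pair $(a,b)$ and box $E_i$, and constants $\beta_i$, such that $p^{-1}\sum\beta_iu_i$ is within $\eta/2$ of $s$ in $L^2(p)$.

Under $R_n$, let the blocks be iid with density $p+n^{-1/2}\sum\beta_iu_i$, and let the leftover coordinates have the null law. The score of $R_n$ has the required property. Moreover, (\ref{jit}) applies to $R_n$ and $P_0$.

\emph{Step 2: proof that $d_n(R_n,P_0)\to0$.} Choose $\rho>0$ with $\rho\sum1_{E_i}/|E_i|\le p/2$. The block density is a mixture of the $M$ densities
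\[
1_{E_i}/|E_i|+n^{-1/2}(\beta_i/\rho)u_i,
\]
each with weight $\rho$, and a remainder that does not depend on the $\beta_i$. Condition on the mixture labels of the blocks. It suffices to show that setting one $\beta_i$ to zero changes $\E\phi(\tilde Z)$ by $o(1)$, uniformly in $\phi\in\mathcal C_n$ and in the labels. Condition also on all blocks whose label is not $i$, and let $J$ be the number of the other blocks.

In these $J$ blocks, $(t,w,y)$ is uniform on a box, whatever the value of $\beta_i$. Given these variables, the $x$'s are independent. Their densities relative to the uniform law are
\begin{equation}\label{xdens}
1+n^{-1/2}(\beta_i/\rho)\,\sigma\sgn(x-x^\circ),\qquad\sigma=\sgn(y_b-y_b^\circ).
\end{equation}
The $m$-spacings with an end point among $S_a,S_{a-m},\ldots,S_{a-9m}$ are
\[
x,\qquad t-x,\qquad w_1,\ldots,w_8,\qquad(S_{a+m}-S_{a-10m}-t)-\sum_{k=1}^8w_k .
\]
They all belong to one residue class, which is the same for every block. All other $m$-spacings, and $Z_1,\ldots,Z_{m-1}$, are determined by the $y$'s.

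Form $\mathcal A$ as in Lemma \ref{absorb} from $V_0=S_{a+m}-S_{a-10m}-t$ and $V_k=w_k$. After the remaining noise is integrated out, $\phi(\tilde Z)$ is a function of $\ms{(x,t)}$, $\mathcal A$ and the $y$'s. Writing $\mathbf t,\mathbf y$ for the ordered lists of the $t$'s and $y$'s, we have
\[
I(\mathbf t;\mathcal A\mid\mathbf y)\le I((\mathbf t,\mathbf y);\mathcal A)\le I(V_0;\mathcal A)\le Cn^{1/3}.
\]
Apply Lemma \ref{shuffle} conditionally on $\mathbf y$, with $\xi=x$. The $\chi^2$ divergences between the densities (\ref{xdens}) are at most $C/n$. So, at an average cost $O(n^{-1/3})$, we may replace $\sigma$ in (\ref{xdens}) by its average $\bar\sigma$ over the $J$ blocks. The joint law of the $x$'s then has Kullback--Leibler divergence at most $CJ\bar\sigma^2/n$ from the uniform law. The signs $\sigma$ are independent and symmetric, so this bound has mean $C/n$. This proves the claim.
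\end{proof}

\section{Asymptotic distribution under local alternatives}
We first replace the alternatives (\ref{alt}) by laws that are contiguous to $P_0$. For a multiple $B$ of $\kappa$, let $c^B$ be the array with $c^B_{ij}=1$ if $i$ and $j$ lie in the same interval $(kB,(k+1)B]$, and $c^B_{ij}=0$ otherwise. We write $\E_{f_n}$ and $\E_0$ for expectation under (\ref{alt}) and under the null law.

\begin{lemma}\label{reduce}
For each such $B$ there are laws $Q_n$ with score $\tau T_n(c^B)$ such that
\[
\limsup_n\ \sup_{\phi\text{ symmetric}}|\E_{f_n}\phi-\E_{Q_n}\phi|\le C/B,
\]
where the supremum is over tests and $C$ does not depend on $B$.
\end{lemma}
\begin{proof}
Let $F_n$ be the distribution function of $f_n$, and $a=\log f_n\circ F_n^{-1}$. The supremum norm and the $\gamma$-H\"older constant of $a$ are $O(\varepsilon)$. Put $a_i=n\int_{(i-1)/n}^{i/n}a$. If the $Z_i$ are independent exponential variables with rates $e^{a_i}$, then $Z/S_n$ has density
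\[
(n-1)!\,e^{\sum a_i}\Big(\sum e^{a_i}d_i\Big)^{-n}
\]
at the point $d$ of the simplex. Under $f_n$, the simple spacings have density $(n-1)!\prod_{i<n}f_n(X_{i:n})$. The Kullback--Leibler divergence of the latter law from the former is
\[
(n-1)\int_0^1a-n\int_0^1a+n\,\E_{f_n}\log\sum e^{a_i}D^{(1)}_{i,n}\le n\Big(\E_{f_n}\sum e^{a_i}D^{(1)}_{i,n}-1\Big),
\]
because $\int a=\int f_n\log f_n\ge0$.

Let $V$ be uniform on $[0,1]$ and independent of the sample. Let $K$ be its rank among $V,F_n(X_1),\ldots,F_n(X_{n-1})$. Since $(F_n^{-1})'=e^{-a}$, the last expectation equals $\E\exp\{a_K-a(V)\}$. The rank $K$ is uniform on $\{1,\ldots,n\}$, so $\E\{a_K-a(V)\}=0$. Given $V$, the variable $K-1$ is binomial$(n-1,V)$. The divergence is therefore at most
\[
Cn\,\E\{a_K-a(V)\}^2\le Cn\varepsilon^2\,\E\big(|K/n-V|+1/n\big)^{2\gamma}\le Cn^{1/2-\gamma}\to0 .
\]

A common rescaling of the means does not affect $Z/S_n$. Rescale them so that the means of the last coordinates of the cells average to $1$, and call these means $1+\theta_i$. Passing to $P_\theta$ costs a divergence $O(n\varepsilon^2n^{-2\gamma}+\varepsilon^2)=o(1)$. Hence $\sup_\phi|\E_{f_n}\phi-\E_{P_\theta}\phi|\to0$. Uniformly in $i$, we have $\theta_i=-\varepsilon l_n(i\kappa/n)+o(\varepsilon)$. Thus
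\[
\av\theta=0,\qquad\sqrt n\av(\theta^2)\to\tau,\qquad\varrho(\theta)=o(\varepsilon).
\]

Let $\theta'$ equal $\pm\sqrt\tau\,\varepsilon$ on each complete block of $B$ coordinates, with independent symmetric signs, and let it vanish elsewhere. Let $Q_n$ be the average of $P_{\theta'}$ over the signs. Then
\[
\sqrt n\,\E|\av\theta'|\to0,\qquad\sqrt n\av(\theta'^2)\to\tau,\qquad\varrho(\theta')\le C\varepsilon/B .
\]
Lemma \ref{invar} and convexity give $\limsup d_n(P_\theta,Q_n)\le C/B$. Finally, with $x=\sqrt\tau\,\varepsilon$, the likelihood ratio of one block under $Q_n$ is
\[
\frac12\sum_\pm(1\pm x)^{-B}\exp\Big(\frac{\pm xS_B}{1\pm x}\Big)=1+\tau n^{-1/2}H_B(S_B)+O(n^{-1})
\]
in $L^2(P_0)$. By (\ref{lag}), the score of $Q_n$ is $\tau T_n(c^B)$.
\end{proof}

The next lemma shows that $c^B$ is close to the sum of $g$ and an undetectable direction.

\begin{lemma}\label{proj}
The array $g$ is orthogonal to $\mathcal N_B$, and the distance from $c^B-g$ to $\mathcal N_B$ is at most $m^{5/2}B^{-1/2}$.
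\end{lemma}
\begin{proof}
We work in the Hilbert space of $B$-periodic arrays of finite norm. An array $c$ is orthogonal to $\mathcal N_B$ if and only if the mixed differences
\[
c_{ab}-c_{a+1,b}-c_{a,b+1}+c_{a+1,b+1},\qquad a<b,
\]
vanish whenever $b\ne a+m$. The indicator of the window $\{a<i\le j\le a+m\}$ has mixed difference $-1$ at $(a,a+m)$, and $0$ elsewhere. Let $\iota^a$ be the sum of its translates by multiples of $B$. Then $\iota^a\perp\mathcal N_B$. The array $g$ is a multiple of $\sum_{a=1}^B\iota^a$, which proves the first assertion.

Conversely, let $c\perp\mathcal N_B$. Subtracting a combination $\sum_{a=1}^B\lambda_a\iota^a$ leaves an array $c'$ whose mixed differences all vanish. Then $c'_{ij}-c'_{i+1,j}$ is constant in $j>i$, and so is zero, because rows are square summable. Hence $c'_{ij}$ is constant in $i\le j$. By periodicity the columns are square summable too, so $c'=0$ and $c=\sum\lambda_a\iota^a$. Since $c_{a+1,a+m}=\lambda_a$, we have $\sum\lambda_a^2\le B\|c\|^2$.

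By (\ref{g}), $\langle c^B-g,\iota^a\rangle=0$ if the window lies within one block. For the other $m-1$ values of $a$, its modulus is at most $m^2/B$. The Cauchy--Schwarz inequality now gives $|\langle c^B-g,c\rangle|\le m^{5/2}B^{-1/2}\|c\|$ for all $c\perp\mathcal N_B$, as required.
\end{proof}

Lemmas \ref{invis}, \ref{reduce} and \ref{proj} together yield the main result.

\begin{thm}\label{thm2}
Fix $m\ge1$. Let $\Lambda_n$ be the density of the law of $\ms{D_1,\ldots,D_N}$ under the alternatives (\ref{alt}), with respect to its law under $H_0$. Then, under $H_0$,
\[
\log\Lambda_n=\tau\Delta_mG_n^*-\tfrac12\tau^2\Delta_m^2+o_p(1),\qquad G_n^*\xrightarrow{d}N(0,1).
\]
In particular, the two sequences of laws are mutually contiguous.
\end{thm}
\begin{proof}
In this proof $C$ does not depend on $B$. Fix $B$, and take $Q_n$ from Lemma \ref{reduce}. By Lemma \ref{proj}, there is $c\in\mathcal N_B$ with $\|c^B-g-c\|\le CB^{-1/2}$. Apply Lemma \ref{invis} to $\tau c$ with $\eta=B^{-1/2}$, obtaining $R_n$ and $T'_n$. Under $P_0$, the vector $(\tau T_n(c^B),\tau T_n(g),T'_n)$ converges in law to a centred normal vector $(N_1,N_2,N_3)$. Since $g\perp c$,
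\[
\var(N_1-N_2-N_3)\le C/B,\qquad|\cov(N_2,N_3)|\le CB^{-1/2}.
\]
For a centred normal variable $Y$, write $\mathcal E(Y)=\exp(Y-\frac12\var Y)$. The divergence between the laws with densities $\mathcal E(N_1)$ and $\mathcal E(N_2+N_3)$ is $\frac12\var(N_1-N_2-N_3)$. Also $\mathcal E(N_2)\mathcal E(N_3)=\mathcal E(N_2+N_3)e^{\cov(N_2,N_3)}$. Hence
\begin{equation}\label{gauss}
\E|\mathcal E(N_1)-\mathcal E(N_2)\mathcal E(N_3)|\le CB^{-1/2}.
\end{equation}

Put $\Lambda_n^*=\exp(\tau\Delta_mG_n^*-\frac12\tau^2\Delta_m^2)$ and $\Lambda^*_{n,M}=\min(\Lambda_n^*,M)$ for fixed $M>0$. For every symmetric test $\phi$,
\[
\E_{Q_n}\phi\ge\E_{R_n}(\phi\Lambda^*_{n,M})-\E_0\Big(\Lambda^*_{n,M}\frac{dR_n}{dP_0}-\frac{dQ_n}{dP_0}\Big)_+ .
\]
The function $\phi\Lambda^*_{n,M}/M$ belongs to $\mathcal C_n$. So the first term on the right differs from $\E_0(\phi\Lambda^*_{n,M})$ by at most $Md_n(R_n,P_0)=o(1)$.

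The variables $dR_n/dP_0$ are nonnegative, have mean one, and converge in law to a variable of mean one. They are therefore uniformly integrable. By Theorem \ref{thm1} and (\ref{gauss}), the subtracted expectation has upper limit at most $CB^{-1/2}$. Using Lemma \ref{reduce} and letting $B\to\infty$, we find
\[
\liminf_n\ \inf_{\phi\text{ symmetric}}\E_0\{\phi\,(\Lambda_n-\Lambda^*_{n,M})\}\ge0 .
\]
The choice $\phi=1\{\Lambda_n<\Lambda^*_{n,M}\}$ shows that $\E_0(\Lambda^*_{n,M}-\Lambda_n)_+\to0$. As $\E_0\Lambda_n=1$,
\[
\E_0|\Lambda_n-\Lambda^*_{n,M}|=1-\E_0\Lambda^*_{n,M}+o(1)\to1-\E\min\{\mathcal E(N_2),M\}.
\]
The limit tends to zero as $M\to\infty$. Since $\log\Lambda_n^*$ is tight, it follows that $\Lambda_n-\Lambda_n^*=o_p(1)$, and then that $\log\Lambda_n-\log\Lambda_n^*=o_p(1)$. Contiguity follows from Le Cam's first lemma.
\end{proof}

Le Cam's third lemma \citep[Example 6.7]{vdV} now applies to symmetric statistics. If such a statistic and $G_n^*$ are jointly asymptotically normal under $H_0$ with covariance $s$, then under (\ref{alt}) its limit law is shifted by $\tau\Delta_ms$. With Theorem \ref{thm1}, this gives the following extension of Theorem 2 of \citet{SM} to any order and to kernels that need not be continuous.

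\begin{cor}\label{cor1}
Under (\ref{alt}), $G_n^*\xrightarrow{d}N(\tau\Delta_m,1)$. For every symmetric measurable kernel $h$ satisfying \textbf{A1},
\[
\sqrt n\{W_{m,n}(h)-h_0\}\xrightarrow{d}N(\tau\mu_h,\sigma_h^2).
\]
\end{cor}

\section{Asymptotically most powerful symmetric test}
Let $\Phi$ be the standard normal distribution function. Fix $\alpha\in(0,1)$ and put $z_\alpha=\Phi^{-1}(1-\alpha)$. The Gini test $\phi_n^*=1\{G_n^*>z_\alpha\}$ has asymptotic level $\alpha$, and it does not depend on the alternative.

\begin{thm}\label{thm3}
Let $\phi_n$ be any symmetric tests with $\limsup_n\E_0\phi_n\le\alpha$. For every sequence of alternatives (\ref{alt}) the following hold.
\begin{itemize}
\item[(i)] The Gini test is asymptotically most powerful:
\[
\limsup_n\E_{f_n}\phi_n\le\Phi(\tau\Delta_m-z_\alpha)=\lim_n\E_{f_n}\phi_n^* .
\]
\item[(ii)] If $\tau>0$ and $\E_{f_n}\phi_n\to\Phi(\tau\Delta_m-z_\alpha)$, then $\phi_n-\phi_n^*\to0$ in probability, both under $H_0$ and under (\ref{alt}).
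\item[(iii)] If $\tau=0$, then $\sup_\phi|\E_{f_n}\phi-\E_0\phi|\to0$, where the supremum is over all symmetric tests.
\end{itemize}
\end{thm}
\begin{proof}
The equality in (i) follows from Corollary \ref{cor1}. By Theorem \ref{thm2}, $\Lambda_n$ converges in law under $H_0$ to a variable of mean one, so it is uniformly integrable. If $\tau=0$, this gives $\E_0|\Lambda_n-1|\to0$, which proves (iii), and (i) in this case.

Let $\tau>0$ and $\lambda=\exp(\tau\Delta_mz_\alpha-\frac12\tau^2\Delta_m^2)$. By Theorem \ref{thm2}, $\phi_n^*=1\{\Lambda_n>\lambda\}$ outside an event whose null probability tends to zero. Hence
\[
\E_{f_n}(\phi_n^*-\phi_n)=\lambda\E_0(\phi_n^*-\phi_n)+\E_0\big(|\phi_n^*-\phi_n|\,|\Lambda_n-\lambda|\big)+o(1).
\]
The first term on the right has nonnegative lower limit, and the second is nonnegative. This proves (i). Under the assumption of (ii), the second term must tend to zero. The limit law of $\Lambda_n$ has no atom at $\lambda$, so $\E_0|\phi_n^*-\phi_n|\to0$. Contiguity gives the same conclusion under (\ref{alt}).
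\end{proof}

Thus the efficacy $\tau^2\Delta_m^2$ found by \citet{SM} cannot be exceeded by any symmetric procedure. Theorem \ref{thm3} covers, for example, U-statistics of growing order, degenerate or data-dependent kernels, extreme spacings, and all functionals of the empirical distribution of the $m$-spacings. The competing statistic need not have a limit law. Since $\sum_jnD_j=nm+O_p(1)$, the standardized Greenwood statistic equals $G_n^*+o_p(1)$, so it is optimal as well.

\medskip\noindent\textbf{Remark:}
Discarding the order of dependent spacings need not lose information, so Theorem \ref{thm2} is not a formal consequence of the results on sum statistics. Suppose that both the unordered simple spacings and the unordered $2$-spacings are observed. Almost surely, two simple spacings add up to a $2$-spacing only if they are adjacent. The two multisets then determine the sample up to reflection, and hence determine the Kolmogorov--Smirnov statistic. The power of that test tends to one under (\ref{alt}) whenever $\tau>0$. By Theorem \ref{thm3}, each multiset alone gives limiting power less than one.

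\section{Conclusion}
We have obtained the local limit of the likelihood ratio of the unordered overlapping $m$-spacings. Against alternatives at distance $n^{-1/4}$, Gini's mean squared difference is asymptotically sufficient for these data. The Gini test is therefore asymptotically most powerful among all symmetric tests, and it is unique up to asymptotic equivalence. No symmetric test detects alternatives of the form (\ref{alt}) with $l_n\to0$ in $L^2$. Our proofs require $m$ to be fixed and the $l_n$ to be uniformly H\"older continuous with exponent above $1/2$. We have not determined the power envelope when $m$ grows with $n$.

\end{document}
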